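\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\def\methodname{\textit{FLASH-MAX}}

\title{Universal Approximation of Exact Maxwell Dynamics\\ from Vector Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of DeGenaro et al.\ for \methodname{}, a shallow network whose neurons solve the homogeneous Maxwell equations. The proof rests on one identity: the curl of an ordinary neuron, activated by a primitive of $\sigma$, is exactly the initial value of a Maxwell network activated by $\sigma$. It is therefore enough to approximate vector potentials, which obey no constraint, and to apply the local energy inequality. The argument is self-contained and needs no Fourier analysis and no extension theorem. It covers every continuous non-polynomial activation and every locally square-integrable solution, and it also yields the Sobolev, uniform, and initial-value versions of the theorem.
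\end{abstract}

\section{Introduction}

Maxwell's equations in vacuum admit travelling plane waves of arbitrary profile. DeGenaro, Li, Amo, Pokojovy, Bargal, Lange-Hegermann, and Rai\c{t}\u{a}~\cite{flashmax} use these waves as the neurons of a shallow network, \methodname{}, which they fit to sparse measurements of an electromagnetic field. Their main theorem says that such networks approximate every global solution on every bounded spacetime cylinder.

Much of their proof deals with the constraints $\nabla\cdot E=\nabla\cdot B=0$. The initial fields are extended, localized, expanded in Fourier series, and moved away from degenerate frequencies, and each operation has to preserve the constraints. The resulting cosine network is then converted to the given activation.

We replace this chain by a single unconstrained approximation. We \emph{approximate the vector potentials of the initial fields by an ordinary network and take the curl}. If the ordinary network is activated by a primitive of $\sigma$, the result is already the initial value of a \methodname{} network. This paper contributes:
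\begin{itemize}
\item An exact, width-preserving passage from ordinary shallow networks to Maxwell networks (Lemma~\ref{lem:lift});
\item A short proof of the universality theorem, which uses no result of~\cite{flashmax} and includes proofs of its classical ingredients (Theorem~\ref{thm:main} and Section~\ref{sec:proof});
\item The extensions stated in~\cite{flashmax}, obtained from the same argument, and $C^m$-approximation without loss of derivatives (Appendix~\ref{app:extensions}).
\end{itemize}

\section{Method}\label{sec:method}

The idea is easiest to see in one space dimension, for the system $\partial_tE=\partial_xB$, $\partial_tB=\partial_xE$. The two fields
\[
(E,B)=\sigma(\pm\xi t+\xi x+b)\,(1,\pm1)
\]
are solutions. At $t=0$, their linear combinations give $\sigma(\xi x+b)\,a$ for every $a\in\R^2$. So every ordinary network in $x$ is the initial value of a network of exact solutions, and only an energy estimate remains to be done.

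In three dimensions, the amplitude of an electromagnetic plane wave must be orthogonal to its direction $\xi$, which fails for an ordinary neuron. A curl restores orthogonality: if $\tau'=\sigma$ and $a\in\R^3$ is arbitrary, then
\begin{equation}\label{eq:curl}
\nabla\times\bigl(\tau(\xi\cdot x+b)\,a\bigr)=\sigma(\xi\cdot x+b)\;\xi\times a .
\end{equation}

We now fix notation. Points of spacetime are $(t,x)\in\R\times\R^3$. A \emph{solution} is a field $u=(E,B)$ with values in $\R^6$ that satisfies, in the sense of distributions,
\begin{equation}\tag{MAX}\label{eq:maxwell}
\partial_tE-\nabla\times B=0,\qquad \partial_tB+\nabla\times E=0,\qquad \nabla\cdot E=0,\qquad\nabla\cdot B=0 .
\end{equation}
For $z=(z_0,\xi)\in\R\times\R^3$, the multipliers of~\cite{flashmax} are
\begin{align*}
p_1(z)&=(-\xi_1\xi_3,\ -\xi_2\xi_3,\ z_0^2-\xi_3^2,\ -z_0\xi_2,\ z_0\xi_1,\ 0),\\
p_2(z)&=(\xi_1\xi_2,\ -z_0^2+\xi_2^2,\ \xi_2\xi_3,\ -z_0\xi_3,\ 0,\ z_0\xi_1).
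\end{align*}
A \emph{Maxwell network} of width $W$ with activation $\sigma$ is a field
\begin{equation}\tag{\methodname}
N(t,x)=\sum_{i=1}^2\sum_{j=\pm1}\sum_{k=1}^W w_{ijk}\,\sigma\bigl(z_{ijk}\cdot(t,x)+b_{ijk}\bigr)\,p_i(z_{ijk}),
\end{equation}
where $w_{ijk},b_{ijk}\in\R$ and $z_{ijk}=(j|\xi_{ijk}|,\xi_{ijk})$ with $\xi_{ijk}\in\R^3$. Maxwell networks of all widths form a vector space, which is invariant under translations of spacetime.

\begin{theorem}[Universal approximation]\label{thm:main}
Suppose that $\sigma\colon\R\to\R$ is continuous and not a polynomial, and put $Q=(t_1,t_2)\times\Omega$, where $t_1<t_2$ and $\Omega\subset\R^3$ is bounded and open. For every solution $u\in L^2_{\mathrm{loc}}(\R^4,\R^6)$ and every $\varepsilon>0$, some Maxwell network $N$ satisfies
\[
\|u-N\|_{L^2(Q)}<\varepsilon .
\]
\end{theorem}

This contains \cite[Theorem~1]{flashmax}, where $\sigma$ is locally Lipschitz and $u$ is an $L^2$-solution on $\R^4$.\footnote{The local class is the relevant one. A solution in $L^2(\R^4)$ solves the wave equation, so its Fourier transform is supported on the light cone, a null set, and the solution is zero.} The proof is in Section~\ref{sec:proof}. Appendix~\ref{app:extensions} treats the higher norms and the initial value problem, which are \cite[Theorems~2 and~3]{flashmax}.

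\section{Related Work}

\textbf{Maxwell Networks.} The only earlier proof of the theorem that we know is \cite[Appendix~D]{flashmax}. We keep its outline, which is to approximate at one time and then propagate. The cross-product form of the multipliers, the fact that four of them span the transverse amplitudes when $\xi_1\neq0$, and the rescaling in our proof of Theorem~\ref{thm:higher}(b) also come from there. Vector potentials appear in that proof as a device for cutting off the data. Here they are the objects being approximated.

\textbf{Divergence-free Networks.} Representing a constrained field as a derivative of a neural potential is a known idea; see Hendriks et al.~\cite{hendriks} and, for universality, Richter-Powell et al.~\cite{richter}. Closest to our use of~\eqref{eq:curl} is the work of He, Liu, and Tian~\cite{he}, who differentiate shallow $\mathrm{ReLU}^k$ potentials to obtain transverse neurons and approximation rates for static divergence-free fields. Our observation is that this device, applied to a primitive of $\sigma$, produces initial values of \methodname{} networks exactly, and so replaces the whole approximation part of the proof in~\cite{flashmax}.

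\textbf{Classical Approximation and Energy Estimates.} Density of ordinary networks with a non-polynomial activation is due to Leshno et al.~\cite{leshno}; for derivatives see~\cite{hornik} and \cite[Section~4]{pinkus}. Lemma~\ref{lem:scalar} and its proof belong to that literature. Lemma~\ref{lem:energy} is the standard domain-of-dependence inequality for symmetric hyperbolic systems~\cite{friedrichs,lax}. The proof in~\cite{flashmax} cites versions of both facts. We prove them so that the full length of the argument is visible.

\textbf{Exact-solution Spaces.} The theory of Malgrange, Ehrenpreis, and Palamodov~\cite{malgrange,ehrenpreis,palamodov} gives density of exponential-polynomial solutions, with complex frequencies, for constant-coefficient systems on convex sets. It is much deeper than the present problem requires, and we do not use it. Polynomial plane waves for~\eqref{eq:maxwell} serve as trial functions in Trefftz methods~\cite{egger}.

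\section{Proof of the Universal Approximation Theorem}\label{sec:proof}

Convergence in $C^m(\R^d)$ means locally uniform convergence of all derivatives of order at most $m$. Besides calculus and mollification, we use only Weierstrass' theorem that polynomials are dense in $C^m(\R^d)$. For a pair $A=(A_E,A_B)$ of vector fields on $\R^3$, we write $\nabla\times A=(\nabla\times A_E,\nabla\times A_B)$.

The first lemma contains everything that we need to know about the architecture.

\begin{lemma}[Curls of neurons]\label{lem:lift}
Let $\sigma$ be continuous and $\tau'=\sigma$. Every Maxwell network is a solution. If $\xi,a,c\in\R^3$, $\xi_1\neq0$, and $b\in\R$, then some Maxwell network $N$ of width one has
\[
N(0,x)=\nabla\times\bigl(\tau(\xi\cdot x+b)\,(a,c)\bigr).
\]
\end{lemma}

\begin{proof}
The vectors $q_1=(-\xi_2,\xi_1,0)$ and $q_2=(-\xi_3,0,\xi_1)$ are orthogonal to $\xi$, and
\[
p_i(z)=(\xi\times q_i,\ z_0q_i)\qquad\text{whenever } z_0^2=|\xi|^2 .
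\]
For a single neuron with smooth $\sigma$, the left-hand sides in~\eqref{eq:maxwell} are therefore $\sigma'$ times
\[
z_0\,\xi\times q_i-\xi\times(z_0q_i),\qquad z_0^2q_i+\xi\times(\xi\times q_i),\qquad \xi\cdot(\xi\times q_i),\qquad z_0\,\xi\cdot q_i ,
\]
all of which vanish. Locally uniform limits give the same conclusion for continuous $\sigma$.

If $\xi_1\ne0$, then $q_1,q_2$ span $\xi^\perp$. Let $a'$ be the orthogonal projection of $a$ onto $\xi^\perp$, and put $q^\pm=\frac12\bigl(a'\pm(\xi\times c)/|\xi|\bigr)\in\xi^\perp$. Then
\[
N(t,x)=\sum_\pm\sigma(\pm|\xi|t+\xi\cdot x+b)\,\bigl(\xi\times q^\pm,\ \pm|\xi|q^\pm\bigr)
\]
is a Maxwell network of width one, and $N(0,x)=\sigma(\xi\cdot x+b)\,(\xi\times a,\ \xi\times c)$. Now use~\eqref{eq:curl}.
\end{proof}

The next two lemmas are classical.

\begin{lemma}[Ordinary networks]\label{lem:scalar}
If $m\ge0$ and $\tau\in C^m(\R)$ is not a polynomial, then the functions $\tau(\xi\cdot x+b)$ with $\xi\in\R^d$, $\xi_1\neq0$, $b\in\R$ span a dense subspace of $C^m(\R^d)$.
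\end{lemma}

\begin{proof}
Let $V$ be the closed span. The map $(\xi,b)\mapsto\tau(\xi\cdot x+b)$ is continuous into $C^m(\R^d)$, so $V$ contains these functions for $\xi_1=0$ too. By Riemann sums in $b$, it contains $g(\xi\cdot x)$ whenever $g=\tau*\rho$ with $\rho\in C_c^\infty(\R)$. Since $g$ is smooth, repeated difference quotients in $\xi$ converge in $C^m(\R^d)$, and hence
\[
\partial_\xi^\alpha\, g(\xi\cdot x)\big|_{\xi=0}=g^{(|\alpha|)}(0)\,x^\alpha\in V .
\]
The distribution $\tau^{(|\alpha|)}$ is nonzero, so $g^{(|\alpha|)}(0)\neq0$ for some $\rho$. Thus $V$ contains all polynomials.
\end{proof}

For a nonempty bounded open set $\Omega\subset\R^3$ and $T>0$, put
\[
h(x)=\operatorname{dist}(x,\Omega),\qquad \Omega_T=\{x: h(x)<T\},\qquad K=\{(t,x): t\ge0,\ t+h(x)\le T\}.
\]

\begin{lemma}[Local energy inequality]\label{lem:energy}
If $v=(E,B)$ is continuous and satisfies the first two equations of~\eqref{eq:maxwell} in a neighborhood of $K$, then
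\[
\|v(t,\cdot)\|_{L^2(\Omega_{T-t})}\le\|v(0,\cdot)\|_{L^2(\Omega_T)}\qquad\text{for }0\le t<T .
\]
\end{lemma}

\begin{proof}
Mollifications of $v$ satisfy the same equations near $K$ and converge uniformly on $K$, so we may take $v$ smooth. With $S=2E\times B$, we have $\partial_t|v|^2=-\nabla\cdot S$ and $|S|\le|v|^2$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(t,x)=\varphi\bigl(n(T-t-h(x))\bigr)$. As $h$ is $1$-Lipschitz, $|\nabla\chi|\le-\partial_t\chi$ for almost every $x$. Integration by parts gives
\[
\frac{d}{dt}\int\chi\,|v|^2\,dx=\int\bigl(|v|^2\,\partial_t\chi+S\cdot\nabla\chi\bigr)\,dx\le0 .
\]
Integrate from $0$ to $t$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Mollifications of $u$ are smooth solutions that converge to $u$ in $L^2(Q)$. So we may assume that $u$ is smooth and, after a translation, that $(t_1,t_2)=(0,T)$. For later use we let $\sigma\in C^m(\R)$; the theorem is the case $m=0$.

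\textit{Step 1. The initial value is a curl:}\\
A smooth divergence-free field $f$ satisfies Poincar\'e's formula
\begin{equation}\label{eq:poincare}
f(x)=\nabla\times\int_0^1 s\,f(sx)\times x\;ds,
\end{equation}
because the curl of the integrand is $\partial_s\bigl(s^2f(sx)\bigr)$. Hence $u(0,\cdot)=\nabla\times A$ with $A\in C^\infty(\R^3,\R^6)$.

\textit{Step 2. Approximation of the potentials:}\\
A primitive $\tau$ of $\sigma$ lies in $C^{m+1}(\R)$ and is not a polynomial. By Lemma~\ref{lem:scalar}, applied to each component, there are finite sums $A_n$ of fields $\tau(\xi\cdot x+b)(a,c)$ with $\xi_1\neq0$ such that $A_n\to A$ in $C^{m+1}(\R^3)$. Lemma~\ref{lem:lift} gives Maxwell networks $N_n$ with
\[
N_n(0,\cdot)=\nabla\times A_n\ \longrightarrow\ \nabla\times A=u(0,\cdot)\qquad\text{in }C^m(\R^3).
\]

\textit{Step 3. Conclusion:}\\
The difference $u-N_n$ is a continuous solution, and $\Omega\subset\Omega_{T-t}$ for $t<T$. By Lemma~\ref{lem:energy},
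\[
\|u-N_n\|_{L^2(Q)}\le\sqrt T\,\|u(0,\cdot)-N_n(0,\cdot)\|_{L^2(\Omega_T)}\longrightarrow0 .\qedhere
\]
\end{proof}

\paragraph{Discussion.} Table~\ref{tab:compare} compares the two proofs. The degenerate frequencies $\xi_1=0$ show where the saving comes from. For a divergence-free field, moving a frequency forces a correction of the amplitude, which must then be estimated. For a potential, frequency and amplitude are independent, so continuity is enough.

The construction also preserves width. If $A_n$ has $W$ hidden units, then $N_n$ has width $W$. For smooth $u$, Step~3 bounds its error by $\sqrt{2T}\,\|A-A_n\|_{H^1(\Omega_T)}$.

\begin{table}[h]
\centering\small
\caption{\textbf{The two proofs.} Step numbers on the left refer to \cite[Appendix~D]{flashmax}.}\label{tab:compare}
\begin{tabular}{p{0.57\textwidth}p{0.35\textwidth}}
\toprule
\textbf{Original proof} & \textbf{Section~\ref{sec:proof}}\\
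\midrule
Step 1: divergence-free extension theorem~\cite{kato}, Sobolev potentials, cutoff, solvability of the Cauchy problem & Formula~\eqref{eq:poincare}\\
Step 2: Fourier series, removal of the zero mode, perturbation of degenerate frequencies & Not needed\\
Step 3: rank and left inverse of a $6\times4$ matrix & Formula for $q^\pm$ in Lemma~\ref{lem:lift}\\
Step 4: cited scalar density theorem, conversion from $\cos$ to $\sigma$ & Lemma~\ref{lem:scalar}, with no conversion\\
Step 5: global energy identity, cited finite speed of propagation & Lemma~\ref{lem:energy}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitations.} Like the original theorem, ours is a density statement for the source-free system with constant coefficients. It gives no bound on the weights and no guarantee for training.

\section{Conclusions}

The initial values of Maxwell networks include the curls of ordinary shallow networks with generic weights. Universality of \methodname{} follows from this identity, the ordinary density theorem, and the local energy inequality. The divergence constraints never enter the approximation step, since the curl imposes them afterwards.

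\appendix
\section{Higher Norms and Initial Conditions}\label{app:extensions}

For a bounded open set $Q$, the space $C^m(Q)$ consists of the functions whose derivatives of order at most $m$ are uniformly continuous, with the supremum norm over these derivatives. We use one further textbook fact, the Sobolev inequality $\sup_\Omega|f|\le C\|f\|_{H^2(\Omega)}$ for bounded convex open $\Omega\subset\R^3$. Constants $C$ depend only on $m$, $T$, and $\Omega$.

Data on $\Omega_T$ determine a solution in the region
\[
D=\{(t,x): t>0,\ t+h(x)<T\}\ \supset\ (0,T)\times\Omega .
\]
To make this precise, let $L(E,B)=(\partial_tE-\nabla\times B,\ \partial_tB+\nabla\times E)$. We say that $u\in L^2(D,\R^6)$ \emph{solves the initial value problem with data} $u_0\in L^2(\Omega_T,\R^6)$ if its extension by zero to $t\le0$ satisfies
\begin{equation}\tag{IC}\label{eq:ic}
Lu=\delta_0(t)\otimes u_0\qquad\text{in the open set }\{t+h(x)<T\}.
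\end{equation}
This is the usual weak formulation.

\begin{theorem}[Universal approximation in higher norms]\label{thm:higher}
Suppose that $m\ge0$ is an integer, $\sigma\in C^m(\R)$ is not a polynomial, $Q$ is as in Theorem~\ref{thm:main}, and $u$ is a solution on $\R^4$.
\begin{enumerate}
\item[(a)] If $u\in H^m_{\mathrm{loc}}(\R^4)$, then $u$ is a limit of Maxwell networks in $H^m(Q)$, and also in $C^{m-2}(Q)$ when $m\ge2$.
\item[(b)] If $u\in C^m(\R^4)$, then $u$ is a limit of Maxwell networks in $C^m(Q)$.
\end{enumerate}
\end{theorem}

When $\sigma$ and $u$ are smooth, choosing $N_n$ with $\|u-N_n\|_{C^n(Q)}<1/n$ gives convergence in $C^\infty(Q)$.

\begin{theorem}[Universal approximation from initial conditions]\label{thm:ic}
Suppose that $m$ and $\sigma$ are as in Theorem~\ref{thm:higher}, $T>0$, and $\Omega\subset\R^3$ is nonempty, bounded, convex, and open. Let $u_0=(E_0,B_0)\in H^m(\Omega_T,\R^6)$ with $\nabla\cdot E_0=\nabla\cdot B_0=0$. Then~\eqref{eq:ic} has exactly one solution $u$. It lies in $H^m(D)$ and satisfies~\eqref{eq:maxwell} in $D$, and there are Maxwell networks $N_n$ with
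\[
N_n(0,\cdot)\to u_0\ \text{ in }H^m(\Omega_T),\qquad N_n\to u\ \text{ in }H^m(D).
\]
When $m\ge2$, also $N_n\to u$ in $C^{m-2}((0,T)\times\Omega)$.
\end{theorem}

Both proofs use Lemma~\ref{lem:energy} in differentiated form. Let $v\in C^m(\R^4)$ be a solution, and let $\alpha\in\mathbb N^4$ with $|\alpha|\le m$. Then $\partial^\alpha v$ is a continuous solution. The equation $Lv=0$ replaces each time derivative by a curl, so $\partial^\alpha v$ is a fixed linear expression in spatial derivatives of $v$ of order $|\alpha|$. Lemma~\ref{lem:energy} thus gives
\[
\|\partial^\alpha v(t,\cdot)\|_{L^2(\Omega_{T-t})}\le C\|v(0,\cdot)\|_{H^m(\Omega_T)}\qquad\text{for }0\le t<T.
\]
Squaring and integrating in $t$ yields the first estimate below. Applying the Sobolev inequality to $\partial^\beta v(t,\cdot)$ for $|\beta|\le m-2$ yields the second:
\begin{align}
\|v\|_{H^m(D)}&\le C\|v(0,\cdot)\|_{H^m(\Omega_T)},\label{eq:Hm}\\
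\|v\|_{C^{m-2}((0,T)\times\Omega)}&\le C\|v(0,\cdot)\|_{H^m(\Omega_T)}\qquad\text{if $m\ge2$ and $\Omega$ is convex.}\label{eq:Cm}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
(a) Mollifications of $u$ converge in $H^m(Q)$. The $H^m$ assertion therefore follows from the proof of Theorem~\ref{thm:main}, with~\eqref{eq:Hm} used in Step~3.

Now let $m\ge2$. Enlarge $\Omega$ to a ball and put $T=t_2-t_1+1$. By the assertion just proved, there are networks $N_n\to u$ in $H^m((t_1-1,t_2)\times\Omega_T)$. For each $s\in(t_1-1,t_1)$ we have $Q\subset(s,s+T)\times\Omega$. Apply~\eqref{eq:Cm} to $N_n-N_l$ with initial time $s$, square, and integrate in $s$:
\[
\|N_n-N_l\|_{C^{m-2}(Q)}\le C\|N_n-N_l\|_{H^m((t_1-1,t_1)\times\Omega_T)} .
\]
So $(N_n)$ converges in $C^{m-2}(Q)$, and its limit equals $u$ almost everywhere.

(b) By mollification we may take $u$ smooth. Part~(a), with activation $\cos$ and order $m+2$, approximates $u$ in $C^m(Q)$ by cosine networks. It remains to approximate one neuron $\cos(s)\,p_i(z)$, where $s=z\cdot(t,x)+b$. By Lemma~\ref{lem:scalar} with $d=1$, the cosine is a limit in $C^m(\R)$ of linear combinations of functions $\sigma(\lambda s+\beta)$ with $\lambda\neq0$. Each field
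\[
\sigma(\lambda s+\beta)\,p_i(z)=\lambda^{-2}\,\sigma\bigl(\lambda z\cdot(t,x)+\lambda b+\beta\bigr)\,p_i(\lambda z)
\]
is a Maxwell network with activation $\sigma$, since $\lambda z$ lies on the light cone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
After a translation, $0\in\Omega$.

\textit{Step 1. Approximation of the data:}\\
The set $G=\Omega_T$ is bounded, convex, and open, so $\overline G\subset\mu G$ for $\mu>1$. The fields $u_0(\cdot/\mu)$ are pairs of divergence-free fields on $\mu G$. They tend to $u_0$ in $H^m(G)$ as $\mu\downarrow1$, by continuity of dilations in $L^2$. Mollifying them, we approximate $u_0$ in $H^m(G)$ by smooth divergence-free pairs defined on sets $\mu'G$ with $1<\mu'<\mu$. Formula~\eqref{eq:poincare} holds on the convex set $\mu'G$. Multiplying the potentials by a cutoff in $C_c^\infty(\mu'G)$ that equals $1$ on $G$, we see that each such pair equals $\nabla\times A$ on $G$ for some $A\in C^\infty(\R^3,\R^6)$. Step~2 of the proof of Theorem~\ref{thm:main} now gives Maxwell networks with $N_n(0,\cdot)\to u_0$ in $H^m(G)$.

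\textit{Step 2. The networks converge to a solution:}\\
By~\eqref{eq:Hm}, the sequence $(N_n)$ is Cauchy in $H^m(D)$. By~\eqref{eq:Cm}, it is also Cauchy in $C^{m-2}((0,T)\times\Omega)$ when $m\ge2$. Its limit $u$ satisfies~\eqref{eq:maxwell} in $D$. The identity $L(\mathbf 1_{\{t>0\}}v)=\delta_0(t)\otimes v(0,\cdot)$ holds for smooth solutions $v$ on $\R^4$, and hence for continuous ones by mollification. Taking $v=N_n$ and letting $n\to\infty$ gives~\eqref{eq:ic}.

\textit{Step 3. Uniqueness:}\\
The difference $v$ of two solutions of~\eqref{eq:ic} vanishes for $t<0$ and satisfies $Lv=0$ in $\{t+h<T\}$. Let $\rho_\eta$ be a standard mollifier on $\R^4$ of radius $\eta$, and put $v_\eta(t,x)=(\rho_\eta*v)(t-3\eta,x)$. This field is smooth and satisfies $Lv_\eta=0$ in the neighborhood $\{t+h<T+\eta\}$ of $K$, and it vanishes at $t=0$. By Lemma~\ref{lem:energy}, it vanishes in $D$. Letting $\eta\to0$ gives $v=0$.
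\end{proof}

\end{document}
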